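# SEMIPARAMETRIC INFERENCE IN A PARTIAL LINEAR MODEL WITH SYMMETRIC RESIDUAL DIFFERENCES

Claude

*Autonomous unpublished manuscript*

Consider the partial linear model

$$Y=W\beta+\eta(X)+\mathscr E$$

with bounded real covariates. The bandwidth-matched M-estimator was devised for residuals independent of $(W,X)$, but its estimating equation only requires the difference of two residuals with the same $X$ to be symmetric. We study the model defined by this property, a Lipschitz condition in $X$ and finite Fisher information. It admits independent skewed residuals, symmetric heteroscedastic residuals and independent sums of the two, with no moment assumptions. We find the exact local asymptotic minimax risk for β at every law whose conditional characteristic functions have no zeros. A single estimator, built from matched pairs, attains it at all these laws. The information is obtained explicitly for heteroscedastic Cauchy residuals. Under additional growth conditions, a Kullback–Leibler criterion decides whether information is lost by not knowing the residual densities.

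*AMS subject classifications.* Primary 62G20; secondary 62G05, 62G35.
*Key words and phrases.* Partial linear model, bandwidth matching, symmetric differences, phase function, effective information, local asymptotic minimax.

**1. Introduction.** Let $(W_i,X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(W,X,Y)$, where

$$Y=W\beta+\eta(X)+\mathscr E,\tag{1}$$

the covariates are real and bounded, and η is unknown. Bhattacharya and Zhao (1997) estimate β without assuming any moment of $\mathscr E$. In their main theorem $\mathscr E$ is independent of $(W,X)$ with a symmetric density $g$, and the information bound $E[\operatorname{Var}(W|X)]I(g)$ is reached in two stages. The first stage is the bandwidth-matched M-estimator. It sets to zero a weighted sum of the terms

$$(W_i-W_j)\,\psi\big(Y_i-Y_j-(W_i-W_j)\beta\big)$$

over pairs with $X_i\approx X_j$, where ψ is bounded and odd.

For exactly matched pairs, these terms are centered under a much weaker hypothesis: *given the covariates, the difference of two residuals with the same $X$ is symmetric about* 0. This holds whenever

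$$\mathscr E=\xi+\zeta,\tag{2}$$

where, given $(W,X)$, the two terms are independent, the law of ξ does not depend on $W$, and ζ is symmetric about 0. An example is a treatment whose individual effect $\beta+B$ is scattered symmetrically about β, independently of a skewed baseline ξ. Here $\zeta=WB$, and the residual need not be independent of $W$, symmetric or integrable. We ask how much information about β remains under this hypothesis, and whether matched pairs can extract all of it.

Efficiency theory is available under three other hypotheses. Independent residuals were treated by Bickel (1982) in linear regression, and by Cuzick (1992), Schick (1993) and Bhattacharya and Zhao (1997) in model (1); see also Forrester, Hooper, Peng and Schick (2003). Conditionally symmetric residuals were treated in parametric regression by Manski (1984) and Newey (1988). Residuals with conditional mean zero and finite variance were treated by Chamberlain (1992) and Ma, Chiou and Wang (2006). None of these hypotheses covers (2).

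Symmetry of differences underlies the estimators of Honoré and Powell (1994). Cattaneo, Jansson and Nagasawa (2025) give a recent distribution theory for matched-pair estimators with a fixed convex loss. The fact that symmetric noise preserves the phase of a characteristic function was used by Delaigle and Hall (2016) in deconvolution and by Nghiem, Byrd and Potgieter (2020) in errors-in-variables regression. We know of no information bound for the model of symmetric differences, even for two samples without $X$.

Our main result identifies this bound, $I_*$, and shows that matched pairs attain it. We assume a Lipschitz form of the symmetry hypothesis and finite Fisher information. The lower bound, and the evaluations of $I_*$ listed below, also require the conditional characteristic functions to have no zeros. The paper is organized as follows.

1. Section 2 gives a variational formula for $I_*$ and a local asymptotic minimax lower bound for all estimators. The least favorable families are constructed in the Appendix.
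2. Sections 3, 4 and 5 construct an estimator attaining the bound. It uses no sample splitting and no estimate of η or of a density. Under an additional Hölder condition it is asymptotically $\mathscr N(0,1/I_*)$.
3. Section 6 compares $I_*$ with the information $I_0$ available when the residual densities are known. At independent symmetric residuals $I_*=I_0$, so the weaker hypothesis costs nothing. At independent gamma residuals of shape $a>2$, it costs nothing exactly when $a\le4$. For Cauchy residuals with covariate-dependent scale we obtain an explicit formula. Under growth conditions we characterize equality in general. In particular, for two groups whose symmetric residuals differ in scale, it then holds only in the normal case.

**2. Effective information and asymptotic lower bound.** Put $Z=(W,X)$, $R=Y-W\beta$ and $O=(W,X,R)$. Let $g_z$ be the density of $R$ given $Z=z=(w,x)$. Thus η is absorbed into $g_z$ and need not be identifiable. Statements about all $z$ refer to a Borel set carrying the law of $Z$. For a function $v$ on the line, write $\check v(y)=v(-y)$ and $\hat v(t)=\int e^{ity}v(y)\,dy$. The model consists of the laws $P$ satisfying the first three of the following conditions.

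CONDITION A1. There is $\lambda<\infty$ such that

$$\Big|\iint\psi(y-y')\,g_z(y)\,g_{z'}(y')\,dy\,dy'\Big|\le\lambda|x-x'|$$

for all $z=(w,x)$, $z'=(w',x')$ and all odd ψ with $|\psi|\le1$ and Lipschitz constant at most 1.

CONDITION A2. $Z$ takes values in $[0,1]^2$, and $E[\operatorname{Var}(W|X)]>0$.

CONDITION A3. Each $g_z$ is absolutely continuous, and $E[I(g_Z)]<\infty$, where $I(g_z)=\int\varphi_z^2g_z$ and $\varphi_z=-g_z'/g_z$.

CONDITION A4. No $\hat g_z$ has a real zero.

REMARK 1. For $x=x'$, Condition A1 says that $g_z*\check g_{z'}$ is even. Equivalently,

$$\hat g_{w,x}(t)\,\overline{\hat g_{w',x}(t)}\quad\text{is real for all }t.\tag{3}$$

Condition A1 holds under (2) if η is Lipschitz and the law of ξ is Lipschitz in $x$ in total variation. The law of ζ may depend on $z$ in any measurable way, and the covariates need not have a density.

REMARK 2. Condition A4 holds for all infinitely divisible laws, including the stable, Student, logistic and gamma laws. It also holds for scale mixtures of centered normals, and it is preserved by convolution.

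An *ideal pair* $(O_1,O_2)$ consists of two copies of $O$ that share the same $X$ and are independent given $X$. Let $\mathscr F$ be the linear span of the functions

$$F(w,w',x,d)=w^j(w')^kx^l\sin(td),\tag{4}$$

where $j,k,l\ge0$ are integers and $t>0$ is rational. Define

$$\dot F=(w-w')\,\partial F/\partial d,\qquad \alpha(F)=E\,\dot F(W_1,W_2,X,R_1-R_2),$$

$$L_F(w,x,y)=E\big[F(w,W,x,y-R)+F(W,w,x,R-y)\,\big|\,X=x\big].$$

By (3), $E[L_F(O)|Z]=0$. For $u=u(O)\in L^2(P)$,

$$E[uL_F]=E\big[\{u(O_1)+u(O_2)\}\,F(W_1,W_2,X,R_1-R_2)\big].\tag{5}$$

The score for β is $S=W\varphi_Z(R)$. Integration by parts in (5) gives $E[SL_F]=\alpha(F)$.

Let $\mathscr H$ be the closure of $\{L_F:F\in\mathscr F\}$ in $L^2(P)$, and let $S^*$ be the projection of $S$ on $\mathscr H$. We call

$$I_*=E[S^{*2}]=\sup_{F\in\mathscr F}\big\{2\alpha(F)-E[L_F^2]\big\}\tag{6}$$

the effective information. It is positive, because Condition A2 gives $\alpha(F)>0$ for $F=(w-w')\sin(td)$ and small $t$.

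Under Condition A4, define for $u\in L^2(P)$

$$r^u_z(t)=E[u\,e^{itR}\,|\,Z=z]\big/\hat g_z(t).$$

The imaginary part of $r_z^u$ is the rate at which the phase of $\hat g_z$ turns under a perturbation with score $u$.

THEOREM 1. *Under Conditions* A1–A4, *$u$ is orthogonal to $\mathscr H$ if and only if the function $\operatorname{Im}r^u_Z(\cdot)$ almost surely depends on $X$ alone. Consequently,*

$$I_*=\min\big\{E[u^2]:\ \operatorname{Im}r_Z^u(t)-Wt\ \text{ is a.s. a function of }(X,t)\big\},\tag{7}$$

*and the minimizer is $S^*$.*

PROOF. Let $v_z=u(z,\cdot)g_z$. For $F$ as in (4), the right side of (5) equals

$$E\Big[W_1^jW_2^kX^l\,\operatorname{Im}\big\{\hat v_{Z_1}(t)\overline{\hat g_{Z_2}(t)}+\hat g_{Z_1}(t)\overline{\hat v_{Z_2}(t)}\big\}\Big].$$

Moments determine a signed measure on a cube, and the transforms are continuous in $t$. Hence $u\perp\mathscr H$ exactly when the imaginary part above vanishes for all $t$, almost surely. By (3) and Condition A4, it is a nonzero real multiple of $\operatorname{Im}r^u_{Z_1}(t)-\operatorname{Im}r^u_{Z_2}(t)$. Two variables that are iid given $X$ agree almost surely exactly when they are functions of $X$. This proves the first assertion.

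Since $r^S_z(t)=iwt$, the constraint in (7) says that $u-S\perp\mathscr H$. The shortest such $u$ is $S^*$. □

For $\delta>0$, let $\mathscr P_\delta$ consist of the laws $Q$ in the model that have the same covariate distribution as $P$, satisfy Condition A1 with constant $\lambda+\delta$, and have slope $\beta_Q$ and densities $g^Q_z$ with

$$|\beta_Q-\beta|\le\delta,\qquad E\|g_Z^Q-g_Z\|_1\le\delta.$$

Fix a bounded, continuous, nondecreasing loss $\omega:[0,\infty)\to[0,\infty)$. With $N$ standard normal, put

$$\mathscr R_n(T,\delta)=\sup_{Q\in\mathscr P_\delta}E_Q\,\omega\big(\sqrt n\,|T-\beta_Q|\big),\qquad \mathscr R_*=E\,\omega\big(|N|/\sqrt{I_*}\big).$$

Formula (7) takes account only of the linearization of (3). A lower bound requires families of nonnegative densities that satisfy the nonlinear constraint exactly. These are supplied by the following lemma, which is proved in the Appendix.

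LEMMA 2.1. *Assume Conditions* A1–A4. *For all $\delta,\varepsilon>0$ there is a family $\{Q_\theta:|\theta|<\theta_0\}\subset\mathscr P_\delta$, with slopes $\beta+\theta$, which is differentiable in quadratic mean at $0$ with Fisher information at most $(\sqrt{I_*}+6\varepsilon)^2$.*

THEOREM 2. *Under Conditions* A1–A4, *every sequence of estimators $T_n$ satisfies*

$$\liminf_{n\to\infty}\mathscr R_n(T_n,\delta)\ge\mathscr R_*\qquad\text{for all }\delta>0.$$

PROOF. In a family differentiable in quadratic mean with information $I$, the maximum risk over any neighborhood of $\theta=0$ has lower limit at least $E\omega(|N|/\sqrt I)$, read as $\sup\omega$ if $I=0$. This is the Hájek–Le Cam theorem [see van der Vaart (1998), Chapter 8]. Apply it to the family of Lemma 2.1 and let $\varepsilon\to0$. □

REMARK 3. As in Koshevnik and Levit (1976), the neighborhood is held fixed while $n\to\infty$ and is shrunk afterward. The law $Q_0$ is close to $P$ but not equal to it. Each $Q_\theta$ adds to the residual one noise of each of the two types in (2). Thus, if $P$ has the form (2), Theorem 2 remains true when $\mathscr P_\delta$ is restricted to laws of that form.

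**3. Bandwidth-matched statistics and an initial estimator.** Divide $[0,1]$ into cells of length $b_n$, where $b_n^{-1}$ is the power of 2 in $[n^{2/3},2n^{2/3})$. Let $M_i$ be the set of $j\ne i$ for which $X_j$ lies in the cell of $X_i$. For a function $F(w,w',x,d)$ and a trial value $\beta'$, put

$$F_{ij}(\beta')=F\big(W_i,W_j,X_i,\ Y_i-Y_j-(W_i-W_j)\beta'\big),$$

$$A_i(F,\beta')=\frac1{|M_i|}\sum_{j\in M_i}\{F_{ij}(\beta')+F_{ji}(\beta')\},\qquad U_n(F,\beta')=\frac1{2n}\sum_{i=1}^nA_i(F,\beta'),$$

with $A_i=0$ when $M_i$ is empty. The derivative of $U_n(F,\cdot)$ is $-U_n(\dot F,\cdot)$.

In Sections 3–5, $P$ satisfies Conditions A1–A3. To obtain local uniformity, we let the data come from an arbitrary sequence $P_n\in\mathscr P_{\delta_n}$ with $1\ge\delta_n\to0$. Write $\beta_n$ for its slope, $E_n$ for its expectation and $R_i=Y_i-W_i\beta_n$. The argument $\beta'$ is omitted when it equals $\beta_n$.

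A *cell pair* is obtained by drawing $O_1$ from $P_n$, and then drawing $O_2$ from $P_n$ conditioned on the cell of $X_1$. For such a pair let

$$a_n(O_1)=E_n[F_{12}+F_{21}\,|\,O_1],\qquad \alpha_n(F)=E_n\dot F_{12}.$$

Let $m_n$ be the conditional mean of $a_n$ given the cell, and put $L_{n,F}=a_n-m_n$.

LEMMA 3.1. *Let $F$ and $G$ be odd in $d$, and suppose that they and their first two derivatives in $d$ are bounded by* 1. *With norms in $L^2(P_n)$ and a constant $C$ depending only on λ,*

(a) $\big\|U_n(F)-n^{-1}\sum_iL_{n,F}(O_i)\big\|\le Cn^{-2/3}$,

(b) $\big\|U_n(\dot F)-\alpha_n(F)\big\|\le Cn^{-1/6}$,

(c) $\big\|n^{-1}\sum_iA_i(F)A_i(G)-E_n[L_{n,F}L_{n,G}]\big\|\le Cn^{-1/6}$.

PROOF. Condition A1 gives $|m_n|\le2(\lambda+1)b_n$. Condition on the cells to which the observations belong. The observations are then independent, and they are identically distributed within each cell. By the Hoeffding decomposition, a cell with $k\ge2$ observations contributes

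$$\frac k2\,m_n+\sum_iL_{n,F}(O_i)+\frac1{k-1}\sum_{i<j}D(O_i,O_j)$$

to $nU_n(F)$, where $D$ is degenerate with variance at most 4. The last term is therefore centered with variance at most 4. A cell with one observation contributes 0, which also differs from $L_{n,F}(O_i)$ by a centered variable of variance at most 4. Summing over the independent cells bounds the norm in (a) by $(\lambda+1)b_n+2n^{-1}b_n^{-1/2}$.

In a cell with $k\ge1$ observations, $A_i(F)-a_n(O_i)$ has conditional second moment at most $8/k$. Hence

$$E_n\Big[n^{-1}\sum_i\{A_i(F)-a_n(O_i)\}^2\Big]\le8/(nb_n)\le16n^{-1/3}.$$

This uses only boundedness, so it applies also to $\dot F$. In (b) and (c) we may thus replace each $A_i$ by the corresponding $a_n(O_i)$, which leaves averages of bounded iid variables. In (c), the bound on $m_n$ then allows $a_n$ to be replaced by $L_{n,F}$, and likewise for $G$. □

LEMMA 3.2. *For each $F\in\mathscr F$, $\alpha_n(F)\to\alpha(F)$ and $E_n[L_{n,F}^2]\to E[L_F^2]$.*

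PROOF. Let $f(O)$ be a complex function with $|f|\le1$. In $L^1$ of the law of $X$, the distance between $E_n[f\,|\,\text{cell}]$ and $E[f\,|\,\text{cell}]$ is at most $\delta_n$. The partitions are dyadic, so the martingale convergence theorem gives

$$E_n[f\,|\,\text{cell}]\to E[f\,|\,X]\quad\text{boundedly and in }L^1.\tag{8}$$

Each of $F_{12}$, $F_{21}$ and $\dot F_{12}$ is a finite sum of products $f_1(O_1)f_2(O_2)$ of bounded functions. Apply (8) to each $f_2$. The assertions follow because $m_n\to0$ uniformly and the law of $O$ converges in total variation. □

Our initial estimator is that of Bhattacharya and Zhao (1997), with cells in place of a kernel. Let $F_0=\frac12(w-w')\arctan d$, and let $\widetilde\beta_n$ be the zero of the decreasing function $U_n(F_0,\cdot)$. The zero exists and is unique unless all matched pairs have equal values of $W$, in which case we set $\widetilde\beta_n=0$.

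THEOREM 3. *Under Conditions* A1–A3, *$\widetilde\beta_n-\beta_n=O_p(n^{-1/2})$ under $P_n$.*

PROOF. Lemma 3.1(a) gives $U_n(F_0)=O_p(n^{-1/2})$. We have

$$\dot F_0=\tfrac14(w-w')^2\int e^{-|t|}\cos(td)\,dt.$$

The argument of Lemma 3.2 and dominated convergence show that $\alpha_n(F_0)\to\alpha(F_0)$, which is positive by Condition A2. By Lemma 3.1(b), the derivative of $U_n(F_0,\cdot)$ at $\beta_n$ tends to $-\alpha(F_0)$ in probability. The second derivative is bounded by 1. Hence the function changes sign within $O_p(n^{-1/2})$ of $\beta_n$. □

**4. Estimation of the efficient score.** We combine a slowly growing number of matched equations with estimated optimal weights. This device follows Newey (1988), and its trigonometric and regularized forms are found in Feuerverger and McDunnough (1981) and Carrasco and Florens (2000).

Enumerate the functions (4) as $F_1,F_2,\dots$, rescaling each so that it and its partial derivatives of orders 1 and 2 are bounded by 1. Let $J=\lceil\log n\rceil$. Write $\mathbf U(\beta')$, $\mathbf A_i(\beta')$, $\mathbf L_n$ and $\boldsymbol\alpha_n$ for the vectors of the quantities of Section 3 corresponding to $F_1,\dots,F_J$. Define

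$$\widehat{\boldsymbol\alpha}=-\mathbf U'(\widetilde\beta_n),\qquad \widehat\Sigma=n^{-1}\sum_i\mathbf A_i(\widetilde\beta_n)\mathbf A_i(\widetilde\beta_n)^T,$$

$$\widehat c=(\widehat\Sigma+J^{-1}\mathrm{Id})^{-1}\widehat{\boldsymbol\alpha},\qquad \widehat I=\widehat c^{\,T}\widehat{\boldsymbol\alpha}.\tag{9}$$

Their deterministic counterparts are

$$\Sigma_n=E_n[\mathbf L_n\mathbf L_n^T],\qquad c_n=(\Sigma_n+J^{-1}\mathrm{Id})^{-1}\boldsymbol\alpha_n,\qquad I_n=c_n^T\boldsymbol\alpha_n .$$

Note that $|c_n|\le J^{3/2}$. The next condition is used only to identify the influence function at a fixed law.

CONDITION B1. There are $C<\infty$ and $\tau\in(0,1]$ such that

$$\big|E[f(W,R)\,|\,X=x]-E[f(W,R)\,|\,X=x']\big|\le C|x-x'|^\tau$$

whenever $f$ and its first partial derivatives are bounded by 1.

THEOREM 4. *Assume Conditions* A1–A3.

(i) *Under $P_n$, $|\widehat c-c_n|=O_p(J^4n^{-1/6})$ and $\widehat I-I_n=o_p(1)$. Moreover,*

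$$E_n[(c_n^T\mathbf L_n)^2]\le I_n,\qquad \liminf_n I_n\ge I_*.$$

(ii) *If $P_n=P$ and Condition* B1 *holds, then $I_n\to I_*$ and $c_n^T\mathbf L_n\to S^*$ in $L^2(P)$.*

PROOF. The entries of $\mathbf U'$ and $\mathbf A_i$ are uniformly bounded and uniformly Lipschitz in $\beta'$. By Lemma 3.1 and Theorem 3, both $|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha_n|$ and $\|\widehat\Sigma-\Sigma_n\|$ are $O_p(Jn^{-1/6})$. Now

$$\widehat c-c_n=(\widehat\Sigma+J^{-1}\mathrm{Id})^{-1}\big\{\widehat{\boldsymbol\alpha}-\boldsymbol\alpha_n-(\widehat\Sigma-\Sigma_n)c_n\big\},$$

and the inverse has norm at most $J$. This proves the two stochastic assertions. Next,

$$I_n=c_n^T\Sigma_nc_n+J^{-1}|c_n|^2=\max_c\big\{2c^T\boldsymbol\alpha_n-c^T\Sigma_nc-J^{-1}|c|^2\big\}.$$

The first equality gives the variance bound. In the maximum, insert the coefficients of a fixed $F\in\mathscr F$. Lemma 3.2 and (6) then give $\liminf I_n\ge I_*$.

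For (ii), let $\mathbf L=(L_{F_1},\dots,L_{F_J})^T$. Condition B1 and the bound on $m_n$ show that $L_{n,F_j}-L_{F_j}$ and $\alpha_n(F_j)-\alpha(F_j)$ are $O(b_n^\tau)$, uniformly in $j$ and in the argument. In particular, $c_n^T(\mathbf L_n-\mathbf L)\to0$ uniformly. Since $E[S^*L_F]=\alpha(F)$,

$$I_*-E[(S^*-c_n^T\mathbf L)^2]=2c_n^T\boldsymbol\alpha_n-c_n^T\Sigma_nc_n+o(1)\ge I_n+o(1).$$

Together with $\liminf I_n\ge I_*$, this proves both assertions. □

**5. A locally minimax estimator of β.** The final estimator is one Newton step for the matched equation with the weights (9):

$$\widehat\beta_n=\widetilde\beta_n+\widehat c^{\,T}\mathbf U(\widetilde\beta_n)\big/\widehat I.\tag{10}$$

The correction is omitted if $\widehat I=0$. The construction does not depend on $P$, λ or ω.

THEOREM 5. *Assume Conditions* A1–A3.

(i) *The estimator* (10) *satisfies*

$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathscr R_n(\widehat\beta_n,\delta)\le\mathscr R_*.$$

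*If Condition* A4 *also holds, then $\mathscr R_*$ is the local asymptotic minimax risk at $P$, and $\widehat\beta_n$ attains it.*

(ii) *If Condition* B1 *holds, then under $P$ we have $\widehat I\to I_*$ in probability and*

$$\sqrt n(\widehat\beta_n-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\frac{S^*(O_i)}{I_*}+o_p(1)\ \longrightarrow_{\mathscr L}\ \mathscr N(0,1/I_*).$$

PROOF. By Taylor's formula and Theorem 3,

$$\mathbf U(\widetilde\beta_n)=\mathbf U(\beta_n)-\widehat{\boldsymbol\alpha}\,(\widetilde\beta_n-\beta_n)+O_p(\sqrt J/n).$$

Insert this in (10). Lemma 3.1(a) gives $|\mathbf U(\beta_n)|=O_p(\sqrt{J/n})$. The same lemma and Theorem 4(i) then yield

$$\sqrt n(\widehat\beta_n-\beta_n)=\frac1{\sqrt n}\sum_{i=1}^n\frac{c_n^T\mathbf L_n(O_i)}{I_n}+o_p(1)\tag{11}$$

under $P_n$. The summands are iid, centered and $O(J^2)$, with variance at most $1/I_n$. By the Lindeberg theorem, every subsequence has a further subsequence along which (11) converges to a centered normal law of variance at most $1/I_*$. Thus

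$$\limsup_nE_n\,\omega\big(\sqrt n|\widehat\beta_n-\beta_n|\big)\le\mathscr R_*.$$

If the inequality in (i) failed, there would be sample sizes $n_k\uparrow\infty$ and laws in $\mathscr P_{1/k}$ contradicting this. The second statement in (i) now follows from Theorem 2. Part (ii) follows from (11) and Theorem 4(ii), because $c_n^T\mathbf L_n-S^*$ is centered. □

REMARK 4. Condition A4 enters Theorem 5 only through the lower bound. We do not know whether $\mathscr R_*$ is always the minimax risk when that condition fails. The choices of $b_n$ and $J$ were made for the proofs, and their behavior in finite samples has not been studied.

**6. The cost of the weaker hypothesis.** Suppose the densities $g_z$ were known up to the shift $\eta(x)$. The nuisance scores would then be of the form $a(X)\varphi_Z(R)$. Projecting them out of $S$ gives the score $S_0=V\varphi_Z(R)$ and the information $I_0=E[V^2I(g_Z)]$, where

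$$V=W-\frac{E[W\,I(g_Z)\,|\,X]}{E[I(g_Z)\,|\,X]}.$$

For independent residuals, $I_0$ is the bound attained by Bhattacharya and Zhao (1997). Under Conditions A1–A4, Theorem 1 gives $S-S_0\perp\mathscr H$. Hence

$$I_*\le I_0,\quad\text{with equality if and only if }S_0\in\mathscr H.\tag{12}$$

REMARK 5. If in addition the conditional variances are finite, then

$$I_*\ge\inf_aE\big[\{W-a(X)\}^2/\operatorname{Var}(R|Z)\big].$$

The right side is the information bound of Chamberlain (1992), which corresponds to optimally weighted least squares. To prove the inequality, differentiate the constraint in (7) at $t=0$. This gives $\operatorname{Cov}(u,R\,|\,Z)=W-a(X)$ for some $a$, and the Cauchy–Schwarz inequality applies.

For Cauchy residuals the problem (7) can be solved explicitly. The regression of $W$ on $X$ is replaced by a different weighted regression at each frequency.

THEOREM 6. *Let $g_z$ be the Cauchy density with center $\eta(x)$ and scale $\sigma=\sigma(z)$. Assume Condition* A2, *that η is Lipschitz and that $E[\sigma^{-2}]<\infty$. Then*

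$$I_*=\int_0^\infty E\big[\sigma^{-1}e^{-2\sigma t}\{W-q(X,t)\}^2\big]\,dt,\qquad q(X,t)=\frac{E[W\sigma^{-1}e^{-2\sigma t}\,|\,X]}{E[\sigma^{-1}e^{-2\sigma t}\,|\,X]}.$$

PROOF. Conditions A1–A4 hold. Fix $z$ and translate the center to 0, which does not change $r=r^u_z$. Put $v=u(z,\cdot)g_z$. Since $1/g_z(y)=\pi(\sigma^2+y^2)/\sigma$, the integral $\int v^2/g_z$ is finite exactly when $\hat v$ belongs to the Sobolev space $H^1$. By Plancherel's theorem and the identity $\hat v(t)=r(t)e^{-\sigma|t|}$,

$$\int\frac{v^2}{g_z}=\frac1\sigma\int_0^\infty\big(|\hat v'|^2+\sigma^2|\hat v|^2\big)\,dt=|r(0)|^2+\frac1\sigma\int_0^\infty|r'(t)|^2e^{-2\sigma t}\,dt.$$

The constraint in (7) gives $\operatorname{Im}r'(t)=w-a(x,t)$ for some function $a$. Minimizing over $a(x,t)$ for each $(x,t)$ shows that $E[u^2]$ is at least the stated integral. Equality holds for

$$r(t)=i\int_0^t\{w-q(x,|s|)\}\,ds.$$

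For this choice, $re^{-\sigma|t|}$ belongs to $H^1$ and is the transform of a real function. □

REMARK 6. Let $W$ be binary and independent of $X$, with group probabilities $p_0,p_1$ and scales $\sigma_0,\sigma_1$. Then

$$I_*=\int_0^\infty\frac{dt}{\sigma_0e^{2\sigma_0t}/p_0+\sigma_1e^{2\sigma_1t}/p_1},\qquad I_0=\frac1{2\sigma_0^2/p_0+2\sigma_1^2/p_1}.$$

For equal groups with $\sigma_1=2\sigma_0$, the ratio $I_*/I_0$ is $5-10\log(3/2)\approx0.945$. For $\sigma_1=k\sigma_0$ and $p_1=k^2p_0$ with $k\ge1$, it is at most

$$4\int_0^\infty\min(1,ke^{-2kt})\,dt=2(1+\log k)/k,$$

which can be arbitrarily small.

We next decide when equality holds in (12), by working out the orthogonality condition for adaptation of Stein (1956).

CONDITION B2. The densities $g_z$ are positive. For some $p\ge0$ and $C<\infty$,

$$|\varphi_z(y)|\le C(1+|y|)^p,\qquad \int|y|^{2p}g_z(y)\,dy\le C$$

for all $z$ and $y$. For each $t$, $\sup_z\int g_z(y-t)^2/g_z(y)\,dy<\infty$.

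Uniformly bounded scores satisfy this condition with $p=0$. So do normal densities, with $p=1$, if their means are bounded and their variances are bounded away from 0 and ∞. Let

$$K_z(t)=\int g_z(y)\log\frac{g_z(y)}{g_z(y+t)}\,dy$$

be the Kullback–Leibler divergence between $g_z$ and its translate.

THEOREM 7. *Under Conditions* A1–A4 *and* B2, *$I_*=I_0$ if and only if, almost surely and for all $t$,*

$$V\{K_Z(t)-K_Z(-t)\}=0\qquad\text{and}\qquad E[V K_Z(t)\,|\,X]=0.\tag{13}$$

PROOF. The derivative $\Lambda_z=K_z'=\varphi_z*\check g_z$ is continuous and is $O((1+|t|)^p)$ uniformly in $z$. Since $K_z(0)=0$, (13) is equivalent to

$$V\Lambda_Z\ \text{is odd},\qquad E[V\Lambda_Z(\cdot)\,|\,X]=0.\tag{14}$$

Suppose that $S_0\in\mathscr H$. For bounded $a$ and $b$, the functions

$$a(Z)\,\frac{g_Z(R-t)+g_Z(R+t)}{g_Z(R)},\qquad b(X)\,\frac{g_Z(R-t)}{g_Z(R)}$$

are square integrable. Their ratios $r_z(s)$ are $2a(z)\cos(st)$ and $b(x)e^{ist}$, so both functions are orthogonal to $\mathscr H$ by Theorem 1. Their inner products with $S_0$ are

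$$E\big[a(Z)V\{\Lambda_Z(t)+\Lambda_Z(-t)\}\big]\quad\text{and}\quad E\big[b(X)V\Lambda_Z(t)\big].$$

These must vanish, and continuity in $t$ gives (14).

For the converse, let $L^1_p$ be the convolution algebra of functions integrable against $(1+|y|)^p$. We use Beurling's (1938) form of Wiener's Tauberian theorem [see Reiter and Stegeman (2000)]. It states that if $A\in L_p^1$ has a transform without real zeros, $|H(y)|\le C(1+|y|)^p$ and $H*A=0$, then $H=0$ almost everywhere. Applying it to the even part of $H$, we obtain for such $A$ and $H$:

$$\text{if $A$ is even, $H$ is continuous and $H*A$ is odd, then $H$ is odd.}\tag{15}$$

Assume (14), and let $u\perp\mathscr H$. Fix $x$ outside a null set and drop it from the notation. Put $v_w=u(w,\cdot)g_w$. By the Cauchy–Schwarz inequality, $v_w\in L^1_p$, with a norm that is integrable over the conditional law of $W$. This justifies the convolutions and interchanges below. By Theorem 1, we can choose $w_0$ with $v_{w_0}\in L^1_p$ and $\operatorname{Im}r^u_w=\operatorname{Im}r^u_{w_0}$ for almost all $w$. Let

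$$A=g_{w_0}*\check g_{w_0},\qquad B=\text{the odd part of }v_{w_0}*\check g_{w_0},\qquad f_w=v_w*A-g_w*B.$$

Then $\hat f_w=\hat g_w\hat A\operatorname{Re}r^u_w$, so $\check f_w*g_w$ is even. Whenever $V\ne0$, it follows that

$$(\varphi_w*\check f_w)*(g_w*\check g_w)=\Lambda_w*(\check f_w*g_w)$$

is odd. By (15), $\varphi_w*\check f_w$ is then odd. Now put $H=E[V\,\varphi_W*\check v_W\,|\,X=x]$. We have

$$H*A=E[V\,\varphi_W*\check f_W\,|\,X=x]+E[V\Lambda_W\,|\,X=x]*\check B.$$

The first term is odd, and the second vanishes by (14). A second use of (15) shows that $H$ is odd. Hence $E[S_0u\,|\,X=x]=H(0)=0$. Thus $S_0$ is orthogonal to $\mathscr H^\perp$, and (12) completes the proof. □

COROLLARY. *Assume the conditions of Theorem* 7.

(a) *If $\mathscr E$ is independent of $Z$, then $I_*=I_0$ if and only if the Kullback–Leibler divergence is symmetric on the location family of $\mathscr E$.*

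(b) *Let $W$ take the values* 0 *and* 1, *and let $\mathscr E=\sigma(Z)\mathscr E_0$, where $\mathscr E_0$ is independent of $Z$ with an even density $g$. Suppose that, with positive probability, $0<P(W=1|X)<1$ and $\sigma(0,X)\ne\sigma(1,X)$. Then $I_*=I_0$ if and only if $g$ is normal.*

PROOF. In (a), $K_z$ does not depend on $z$ and $V=W-E[W|X]$. Hence (13) says only that $K_z$ is even.

In (b), a normal $g$ gives $K_z(t)=I(g_z)t^2/2$, which satisfies (13). Conversely, assume (14) and fix a typical $x$ as described, with scales $\sigma_0\ne\sigma_1$. Since $E[VI(g_Z)|X]=0$, the function $\Lambda_z/I(g_z)$ is the same in the two groups. With $\varphi=-g'/g$ and $\Lambda=\varphi*g$, this reads

$$\sigma_0\Lambda(t/\sigma_0)=\sigma_1\Lambda(t/\sigma_1).$$

Thus $\Lambda(t)/t$ is invariant under a nontrivial dilation. Because $g'\in L_p^1$, Λ is continuously differentiable, with $\Lambda(0)=0$ and $\Lambda'(0)=I(g)$. Hence $\Lambda(t)=I(g)t$, which forces $p\ge1$. The convolution of $\varphi(y)-I(g)y$ with $g$ therefore exists and vanishes. By Beurling's theorem, φ is linear. □

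An even density gives a symmetric divergence, as noted by Nielsen (2019). For an asymmetric Laplace density, $K_z(t)/|t|$ has different limits at $\pm\infty$, so information is lost. The last theorem treats independent residuals without Condition B2. It also shows that part (a) of the corollary can fail when that condition is dropped.

THEOREM 8. *Let $\mathscr E$ be independent of $Z$ with density $g$, and assume Conditions* A1–A4.

(a) *If $g$ is even, then $I_*=I_0$.*

(b) *If $g$ is a gamma density with shape $a>2$, then $I_*=I_0$ if and only if $a\le4$. For $4<a\le8$,*

$$\frac{I_*}{I_0}=\frac{(a-1)(a-2)}{(a-3)(a+2)}.$$

PROOF. Let $\mathscr K$ be the closed subspace of those $h\in L^2(g)$ for which $\widehat{hg}/\hat g$ is real. Let Π be the projection on $\mathscr K$, and put $\varphi=-g'/g$. If $u$ satisfies the constraint in (7), put $u_z=u(z,\cdot+\eta(x))$. For an ideal pair, $u_{Z_1}-u_{Z_2}$ lies in $(W_1-W_2)\varphi+\mathscr K$. With norms in $L^2(g)$, it follows that

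$$E[u^2]\ge\tfrac12E\|u_{Z_1}-u_{Z_2}\|^2\ge E[\operatorname{Var}(W|X)]\,\|\varphi-\Pi\varphi\|^2.$$

Equality holds for the admissible choice $u_Z=V(\varphi-\Pi\varphi)$. Therefore

$$I_*/I_0=1-\|\Pi\varphi\|^2/I(g).\tag{16}$$

If $g$ is even, then $\mathscr K$ consists of the even functions and φ is odd. This proves (a).

For (b), take the scale to be 1, so that $\hat g(t)=(1-it)^{-a}$. We use analytic continuation, as in the phase retrieval theory of Akutowicz (1956). Let $h\in\mathscr K$ and $v=hg$. The function $r(t)=(1-it)^a\hat v(t)$ is holomorphic in the upper half-plane, has polynomial growth there, and has continuous real boundary values. By Schwarz reflection and Liouville's theorem, it is a polynomial. It is even, since $r(-t)=\overline{r(t)}$ for real $t$. By the Riemann–Lebesgue lemma, its degree $2j$ is less than $a$.

Hence $v$ is a combination of $g,g'',\dots,g^{(2j)}$, and it is of exact order $y^{a-1-2j}$ at 0. For such a combination, $\int v^2/g<\infty$ exactly when $4j<a$. Thus

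$$\mathscr K=\operatorname{span}\{g^{(2j)}/g:\ 0\le4j<a\}.$$

For $a\le4$ this space contains only the constants, so $\Pi\varphi=0$.

For $a>4$, let $\gamma_k$ be the gamma density with shape $a-k$. Then $g'=\gamma_1-\gamma_0$, $g''=\gamma_2-2\gamma_1+\gamma_0$, and

$$\int\frac{\gamma_k\gamma_l}g=\frac{\Gamma(a)\Gamma(a-k-l)}{\Gamma(a-k)\Gamma(a-l)},\qquad 0\le k,l\le2.$$

These identities give

$$I(g)=\frac1{a-2},\qquad\int\frac{g'g''}g=\frac2{(a-2)(a-3)},\qquad\int\frac{(g'')^2}g=\frac{2(a+2)}{(a-2)(a-3)(a-4)}.$$

The middle integral is nonzero, so $\Pi\varphi\ne0$. For $4<a\le8$, $\mathscr K$ has the orthogonal basis $\{1,g''/g\}$. Then (16) equals $1-2(a-4)/\{(a-3)(a+2)\}$, which is the stated ratio. □

## APPENDIX

PROOF OF LEMMA 2.1. We first write the least favorable direction, on a bounded range of frequencies, as a convolution operator applied to $g_z$. We then realize the even and odd parts of this operator by adding two noises to the residual.

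*Step 1: the convolution operator.* Choose $s\in(0,1)$ and an even probability density κ such that $\hat\kappa$ has compact support, $|\kappa'|\le C\kappa$ for some $C$, and

$$4s+E\|g_Z*\kappa-g_Z\|_1<\delta.\tag{17}$$

The convolution of the Fejér and logistic densities, at a sufficiently small scale, has these properties. Let χ be an even, real, integrable function whose transform has compact support and equals 1 on the support of $\hat\kappa$.

Put $v_z=(S^*-S)(z,\cdot)\,g_z$. Since $S$ and $S^*$ are centered given $Z$, we have $\int v_z=0$ for almost all $z$. Wiener's lemma states that if the transform of an integrable function has no zero on a compact set, then its reciprocal agrees on that set with the transform of an integrable function. By Condition A4, there is therefore a real $\rho_z\in L^1$ with $\hat\rho_z=\hat\chi\hat v_z/\hat g_z$. It satisfies

$$\rho_z*g_z*\kappa=v_z*\kappa.\tag{18}$$

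The map $z\mapsto\rho_z$ is measurable. Indeed, the continuous functionals $\rho\mapsto\hat\rho(t)$, $t$ rational, separate the points of the Polish space $L^1$ and so generate its Borel σ-field.

Because $S^*-S\perp\mathscr H$, Theorem 1 shows that the odd part of $\rho_z$ almost surely depends only on $x$. Write $\rho_z=e_z+o_x$, with $e_z$ even and $o_x$ odd. Both have integral 0. On the exceptional null set, put $e_z=0$.

*Step 2: truncation.* We make three choices, in the following order.

First choose $M$ so that $\Omega=\{x:\|o_x\|_1\le M\}$ satisfies $E[S^2;X\notin\Omega]\le\varepsilon^2$.

Next choose a finite sum $\tilde o_x=\sum_ka_k(x)f_k$, with each $a_k$ Lipschitz and each $f_k\in L^1$ odd, such that $\Delta_x=\tilde o_x-o_x1_\Omega(x)$ satisfies

$$E\|\Delta_X\|_1^2\le(s\varepsilon)^2.$$

This is possible because simple functions are dense among square integrable $L^1$-valued functions, and Lipschitz functions are dense in $L^2$ of the law of $X$. Fix an even probability density ν and a constant $C_1$ with $|\tilde o_x|\le C_1\nu$ for all $x$.

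Finally choose $M'$ so that $\Omega'=\{z:x\in\Omega,\ \|e_z\|_1\le M'\}$ satisfies

$$E\big[(|S|+C_1/s)^2;\ X\in\Omega,\ Z\notin\Omega'\big]\le\varepsilon^2.\tag{19}$$

Put $\tilde e_z=e_z1_{\Omega'}(z)$.

*Step 3: the family.* For an even probability density μ, define the symmetric probability measure

$$G(\mu)=(1-s)\sum_{j\ge0}s^j\mu^{*j},$$

where $\mu^{*0}$ is the unit mass $\mathbf 1_0$ at the origin. It is within $2s$ of $\mathbf 1_0$ in total variation norm, and

$$\mu*G(\mu)\le s^{-1}G(\mu).\tag{20}$$

Let $\mu_z$ be the average of $|\tilde e_z|/\|\tilde e_z\|_1$ and $|\Delta_x|/\|\Delta_x\|_1$, reading $0/0$ as κ. This is an even probability density. Define

$$\mathsf S_{z,\theta}=\kappa*G(\mu_z)*(\mathbf 1_0+\theta\tilde e_z),\qquad \mathsf T_{x,\theta}=G(\nu)*(\mathbf 1_0+\theta\tilde o_x).$$

By (20), both are probability measures for all θ in an interval around 0 that does not depend on $z$. The first is symmetric, and the second does not depend on $w$. Let $Q_\theta$ have the covariate law of $P$, slope $\beta+\theta$ and conditional densities

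$$g_{z,\theta}=g_z*\mathsf S_{z,\theta}*\mathsf T_{x,\theta}.$$

To check Condition A1 at $z,z'$, replace $\mathsf T_{x',\theta}$ by $\mathsf T_{x,\theta}$. This changes the integral in that condition by at most

$$|\theta|\,\|\tilde o_x-\tilde o_{x'}\|_1=O(|\theta|\,|x-x'|).$$

After the replacement, the difference of the added noises is symmetric. Averaging ψ over this difference gives another odd function with the same bounds. Hence Condition A1 holds with constant $\lambda+O(|\theta|)$.

Condition A3 holds because $|g_{z,\theta}'|\le Cg_{z,\theta}$. Moreover,

$$\|g_{z,\theta}-g_z*\kappa\|_1\le4s+O(|\theta|)$$

uniformly in $z$. By (17), $Q_\theta\in\mathscr P_\delta$ for small θ.

*Step 4: the information.* Put $\kappa_z=\kappa*G(\mu_z)*G(\nu)$ and $\bar g_z=g_z*\kappa_z$. Then

$$g_{z,\theta}=\bar g_z+\theta(\tilde e_z+\tilde o_x)*\bar g_z+\theta^2\,\tilde e_z*\tilde o_x*\bar g_z.$$

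By (20), each coefficient is bounded in absolute value by a constant multiple of $\bar g_z$, uniformly in $z$. Together with $|g_{z,\theta}'|\le Cg_{z,\theta}$, this shows that $\log g_{z,\theta}(y-(\beta+\theta)w)$ has a continuous and uniformly bounded derivative in θ near 0. By dominated convergence, the family is differentiable in quadratic mean. Its score at 0 is

$$T=\frac{(Sg_z)*\kappa_z+(\tilde e_z+\tilde o_x)*\bar g_z}{\bar g_z}.$$

We bound its norm in $L^2(Q_0)$ using two inequalities, which follow from the Cauchy–Schwarz inequality and from (20), respectively:

$$\int\frac{\{(ug_z)*\kappa_z\}^2}{\bar g_z}\le\int u^2g_z,\qquad \frac{|\Delta_x*\bar g_z|}{\bar g_z}\le\frac{2\|\Delta_x\|_1}s.\tag{21}$$

On $\Omega'$ we have $\tilde e_z+\tilde o_x=\rho_z+\Delta_x$. By (18),

$$T=\{(S^*g_z)*\kappa_z+\Delta_x*\bar g_z\}/\bar g_z,$$

so by (21) this part of $T$ has norm at most $\sqrt{I_*}+2\varepsilon$.

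For $x\notin\Omega$ we have $\tilde e_z+\tilde o_x=\Delta_x$. By (21) and the choice of $M$, this part has norm at most $3\varepsilon$.

On the remaining set, $\tilde e_z=0$ and $|\tilde o_x*\bar g_z|\le(C_1/s)\bar g_z$. Hence

$$|T|\le\big(\{(|S|+C_1/s)g_z\}*\kappa_z\big)\big/\bar g_z,$$

and by (19) and (21) this part has norm at most ε.

Adding the three bounds gives $\|T\|\le\sqrt{I_*}+6\varepsilon$. □

## REFERENCES

AKUTOWICZ, E. J. (1956). On the determination of the phase of a Fourier integral, I. *Trans. Amer. Math. Soc.* **83** 179–192.

BEURLING, A. (1938). Sur les intégrales de Fourier absolument convergentes et leur application à une transformation fonctionnelle. In *Ninth Scandinavian Mathematical Congress* 345–366. Helsingfors.

BHATTACHARYA, P. K. and ZHAO, P.-L. (1997). Semiparametric inference in a partial linear model. *Ann. Statist.* **25** 244–262.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

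CARRASCO, M. and FLORENS, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16** 797–834.

CATTANEO, M. D., JANSSON, M. and NAGASAWA, K. (2025). Robust inference for convex pairwise difference estimators. arXiv:2510.05991.

CHAMBERLAIN, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* **60** 567–596.

CUZICK, J. (1992). Efficient estimates in semiparametric additive regression models with unknown error distribution. *Ann. Statist.* **20** 1129–1136.

DELAIGLE, A. and HALL, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. Roy. Statist. Soc. Ser. B* **78** 231–252.

FEUERVERGER, A. and MCDUNNOUGH, P. (1981). On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. Ser. B* **43** 20–27.

FORRESTER, J., HOOPER, W., PENG, H. and SCHICK, A. (2003). On the construction of efficient estimators in semiparametric models. *Statist. Decisions* **21** 109–138.

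HONORÉ, B. E. and POWELL, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. *J. Econometrics* **64** 241–278.

KOSHEVNIK, YU. A. and LEVIT, B. YA. (1976). On a non-parametric analogue of the information matrix. *Theory Probab. Appl.* **21** 738–753.

MA, Y., CHIOU, J.-M. and WANG, N. (2006). Efficient semiparametric estimator for heteroscedastic partially linear models. *Biometrika* **93** 75–84.

MANSKI, C. F. (1984). Adaptive estimation of non-linear regression models. *Econometric Rev.* **3** 145–194.

NEWEY, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38** 301–339.

NGHIEM, L. H., BYRD, M. C. and POTGIETER, C. J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika* **107** 841–856.

NIELSEN, F. (2019). On the Kullback–Leibler divergence between location-scale densities. arXiv:1904.10428.

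REITER, H. and STEGEMAN, J. D. (2000). *Classical Harmonic Analysis and Locally Compact Groups*, 2nd ed. Oxford Univ. Press.

SCHICK, A. (1993). On efficient estimation in regression models. *Ann. Statist.* **21** 1486–1521.

STEIN, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 187–195.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.
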